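# Sharp Rank Laws for Gated State Space Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

State space attention spreads its spectral mass over many directions, but the known rank estimates are mostly one-sided and require the mask to be independent of the tokens. We determine the exact orders. At fixed query–key rank, sequence length $\ell$ and memory length $\mu$, the stable rank has order $\ell\mu/(\mu+\log\ell)^2$. The two entropy effective ranks have orders $\ell/\mu$ and $\ell\log(2\mu)/\sqrt\mu$. For causal linear attention, this replaces the known $\Omega(\log\ell)$ bound on the effective rank by $\Theta(\sqrt\ell\log\ell)$. No choice of gates gives a smaller order, even if the gates are chosen after seeing all the tokens. The results extend to matrix gates, including the gated delta rule with isotropic queries and keys.

## 1 Introduction

A linear-time sequence mixer stores the past in a state of fixed size, yet its $\ell\times\ell$ token-mixing matrix usually has full rank. How many of these directions carry spectral mass, and how does that number depend on how long the mixer remembers?

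Anonymous (2026) studied this question for the State Space Duality (SSD) matrix $M=L\odot QK^\top$, with low-rank queries and keys whose singular vectors are Haar distributed. Theorem 2 of that paper shows, with $\kappa=\|L\|$, that

$$
\operatorname{srank}(M),\ \operatorname{erank}_2(M)=\Omega_{\mathbb P}\Big(\frac{\ell}{\kappa^2\log^2\ell}\Big),\qquad
\operatorname{erank}_1(M)=\Omega_{\mathbb P}\Big(\frac{\ell}{\kappa\log \ell}\Big).
$$

It treats causal linear attention separately. The theorem applies to a selective mask only if the Haar laws survive conditioning on the mask, and the paper leaves gated delta-rule attention open.

We obtain matching upper and lower bounds, remove the independence requirement, and allow matrix gates. In the same Haar model, the orders in probability compare as follows.

| Mask | Proxy | Anonymous (2026) | This paper |
|---|---|---|---|
| Bounded memory | $\operatorname{srank}$ | $\Omega(\ell/\log^2\ell)$ | $\Theta(\ell/\log^2\ell)$ |
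| | $\operatorname{erank}_2$ | $\Omega(\ell/\log^2\ell)$ | $\Theta(\ell)$ |
| | $\operatorname{erank}_1$ | $\Omega(\ell/\log\ell)$ | $\Theta(\ell)$ |
| Memory length $\mu\in[1,\ell]$ | $\operatorname{srank}$ | $\Omega(\ell/(\mu\log\ell)^2)$ | $\Theta(\ell\mu/(\mu+\log\ell)^2)$ |
| | $\operatorname{erank}_2$ | $\Omega(\ell/(\mu\log\ell)^2)$ | $\Theta(\ell/\mu)$ |
| | $\operatorname{erank}_1$ | $\Omega(\ell/(\mu\log\ell))$ | $\Theta(\ell\log(2\mu)/\sqrt\mu)$ |
| Causal linear | $\operatorname{srank}$ | $\Theta(1)$ | exact asymptotics |
| | $\operatorname{erank}_2$ | $\Omega(1)$ | $\Theta(1)$ |
| | $\operatorname{erank}_1$ | $\Omega(\log\ell)$ | $\Theta(\sqrt\ell\log\ell)$ |

### 1.1 Related Work

The SSD representation of Dao & Gu (2024) covers linear attention (Katharopoulos et al., 2020), RetNet (Sun et al., 2023) and Mamba-2. Matrix gates appear in gated linear attention, Gated DeltaNet and Kimi Linear (Yang et al., 2024; 2025; Kimi Team, 2025). The closest work is Anonymous (2026). From it we take the problem, the Haar model, its reduction to a finite coefficient matrix, and the use of diagonal entries for lower bounds.

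For softmax attention, Dong et al. (2021) study rank collapse in depth and Nait Saada et al. (2025) study it in width. Li & Yao (2026) estimate the same three proxies for softmax attention with diagonal scores. Sun et al. (2026) and Nazari & Rusch (2026) examine the rank of the recurrent state, a different object whose size does not grow with $\ell$.

Several of our tools are classical. Averaging disorder at low frequencies is familiar from random harmonic chains (Dyson, 1953; Bernard & Texier, 2025). Spectral estimates by piecewise polynomial approximation go back to Birman & Solomyak (1967). We also use a dissipation inequality in the sense of Willems (1972), a weighted inequality of Hardy type, the Kalman (1960) covariance recursion, and Coulson's (1940) integral formula. The new steps are a spectral comparison that is uniform over all gates and an entropy bound derived from monotonicity of a rescaled Kalman recursion.

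### 1.2 Gated Masked-Attention Model

Fix $r\ge1$ and $B\ge2$, and let $\ell\ge2$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten $p$-norm. Given queries $x_i\in\mathbb R^r$, keys $y_i\in\mathbb R^r$, gates $A_2,\dots,A_\ell\in\mathbb R^{r\times r}$ and a matrix $F$ with $\|F\|=1$, set

$$
M_{ij}=\mathbf 1_{\{i\ge j\}}\,x_i^\top A_iA_{i-1}\cdots A_{j+1}F\,y_j. \tag{1}
$$

We consider two families.

1. **Scalar gates.** Here $A_i=a_iI$ with $a_i\in[0,1]$, and $F$ is arbitrary. Then $M$ is SSD attention with mask $L_{ij}=\mathbf 1_{\{i\ge j\}}a_i\cdots a_{j+1}$.

2. **Matrix gates.** Here $F=I$, and every $A\in\{A_i,A_i^\top\}$ satisfies
$$
|h-Ah|^2\le B\,(|h|^2-|Ah|^2)\qquad\text{for all }h\in\mathbb R^r. \tag{2}
$$

Condition (2) forces $\|A\|\le1$. Positive semidefinite contractions satisfy it with constant $1$, because $(1-a)^2\le1-a^2$ on $[0,1]$. This covers scalar gates, diagonal gates and the gated delta rule. By the triangle and Cauchy–Schwarz inequalities, a product of two such contractions satisfies (2) with constant $2$, which covers Kimi Linear. Write strengths are assigned to the value branch and are not part of $M$.

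Let $\mathcal L$ be the $r\ell\times r\ell$ matrix with blocks $\mathbf 1_{\{i\ge j\}}A_i\cdots A_{j+1}$. Define the *gain*, the *mean memory* and the *total forgetting* by

$$
\kappa=\|\mathcal L\|,\qquad \tau=\frac{\|\mathcal L\|_2^2}{r\ell},\qquad \Delta=1+\sum_{i=2}^{\ell}\|I-A_i\|.
$$

Both $\kappa$ and $\tau$ lie in $[1,\ell]$. For scalar gates, $\kappa=\|L\|$ and $\tau=\ell^{-1}\sum_{i,j}L_{ij}^2$.

With $s_1\ge s_2\ge\cdots$ the singular values of $M$, the rank proxies are

$$
\operatorname{srank}(M)=\frac{\|M\|_2^2}{\|M\|^2},\qquad
\operatorname{erank}_p(M)=\exp\Big(-\sum_k\frac{s_k^p}{\|M\|_p^p}\log\frac{s_k^p}{\|M\|_p^p}\Big),\quad p=1,2.
$$

The case $p=1$ is the effective rank of Roy & Vetterli (2007). Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $r$, $B$ and constants in the hypotheses.

### 1.3 Contribution

- **Exact orders at every memory length.** We determine all three proxies, from bounded memory to no forgetting (Corollary 1).
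- **Non-collapse under arbitrary selection.** On a single event for the tokens, the bounds hold for all gate sequences at once. They include the optimal floor $\operatorname{erank}_1(M)\gtrsim\sqrt\ell\log\ell$ (Theorem 1).
- **General masks and delta-rule gates.** We improve both entropy bounds for unstructured causal masks (Theorem 2) and obtain sharp laws for the gated delta rule (Theorem 3).

## 2 Sharp Theory of Rank Non-Collapse

### 2.1 Low-Rank Model

Our assumption on the tokens is deterministic and does not involve the gates. For an integer $1\le b\le\ell$, split $\{1,\dots,\ell\}$ into consecutive blocks of length $b$, merging any remainder into the last block. All lengths then lie in $[b,2b)$. A block $J$ is *good* if

$$
\Big\|\frac1{|J|}\sum_{i\in J}x_ix_i^\top-I\Big\|\le b^{-1/4}
\quad\text{and}\quad
\Big\|\frac1{|J|}\sum_{i\in J}y_iy_i^\top-I\Big\|\le b^{-1/4}.
$$

Otherwise it is *bad*. Let $\mathcal E_b$ be the union of the bad blocks, and put $w_i=\max(|x_i|^2,|y_i|^2)$.

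**Assumption 1 (Regular tokens).** *For every $b$ and every interval $J$:*

- *(R1) $|\mathcal E_b|\le B\ell b^{-20}$ and $|\mathcal E_b\cap J|\le B(b^{-20}|J|+b\log\ell)$.*
- *(R2) $\sum_{i\in J}w_i\le B(|J|+\log\ell)$ and $\sum_{i\le\ell}e^{w_i/B}\le B\ell$.*
- *(R3) At least $\ell/B$ indices satisfy $|x_i^\top Fy_i|\ge1/B$.*

We call the tokens *peaked* if also $\max_i|x_i^\top Fy_i|\ge B^{-1}\log\ell$.

The *Haar model* of Anonymous (2026) takes singular value decompositions $Q=U_Q\Sigma_QV_Q^\top$ and $K=U_K\Sigma_KV_K^\top$ of nonzero $\ell\times d$ matrices of rank at most $r$. The matrices $U_Q,U_K$ consist of the leading columns of one Haar frame $U\in\mathbb R^{\ell\times r}$, and $V_Q,V_K$ are independent Haar frames in $\mathbb R^d$. Up to a scalar, which affects no rank proxy, $L\odot QK^\top$ has the form (1). One takes $x_i=y_i=\sqrt\ell\,U^\top e_i$ and lets $F$ be the zero-padded, normalized matrix $\Sigma_QV_Q^\top V_K\Sigma_K$.

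**Proposition 1 (Random tokens are regular).** *In each of the following models, for every $\eta>0$ there is $B$ such that Assumption 1 holds with probability at least $1-\eta$ for all large $\ell$.*

*(a) The pairs $(x_i,y_i)$ form a fixed stationary $m$-dependent sequence, with $\mathbb Ex_ix_i^\top=\mathbb Ey_iy_i^\top=I$ and $\mathbb Ee^{cw_i}<\infty$ for some $c>0$. The matrix $F$ is fixed and $\mathbb P(x_i^\top Fy_i\ne0)>0$.*

*(b) The Haar model, for any $d\ge r$. Here the tokens are also peaked, and $B$ depends only on $\eta$ and $r$.*

Model (a) allows nonzero means, dependence between queries and keys, and short convolutions of independent inputs. For scalar gates, any nonsingular second-moment matrices can be absorbed into $F$.

### 2.2 Memory-Dependent Singular-Value Rank Laws

**Theorem 1 (Sharp rank non-collapse).** *Under Assumption 1, the following hold for every sequence of scalar or matrix gates.*

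*(i) The stable rank satisfies*
$$
\operatorname{srank}(M)\gtrsim\frac{\ell\tau}{(\kappa+\log\ell)^2}.
$$
*The reverse inequality holds if the tokens are peaked, or if $\kappa\ge C\log\ell$.*

*(ii) The squared-singular-value effective rank satisfies*
$$
\frac{\ell\tau}{\kappa^2}\lesssim\frac{\|\mathcal L\|_2^4}{\|\mathcal L\|_4^4}\lesssim\operatorname{erank}_2(M)\lesssim\frac{\ell}{\tau}.
$$

*(iii) The effective rank satisfies*
$$
\operatorname{erank}_1(M)\gtrsim\frac{\ell\log(2\tau)}{\sqrt\tau}\gtrsim\sqrt\ell\,\log\ell .
$$
*The first inequality can be reversed if $\tau\Delta\lesssim\ell$.*

The theorem is deterministic, so in the models of Proposition 1 the gates may be arbitrary functions of the whole input. Part (iii) also shows that bounded mean memory suffices for linear effective rank, even when the gain diverges.

**Corollary 1 (Exact orders at memory length $\mu$).** *Suppose the tokens are regular and peaked. If $\kappa\lesssim\mu$ and $\Delta\lesssim\ell/\mu$ for some $\mu\in[1,\ell]$, then*

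$$
\operatorname{srank}(M)\asymp\frac{\ell\mu}{(\mu+\log\ell)^2},\qquad
\operatorname{erank}_2(M)\asymp\frac\ell\mu,\qquad
\operatorname{erank}_1(M)\asymp\frac{\ell\log(2\mu)}{\sqrt\mu}. \tag{3}
$$

*The hypothesis holds with $\mu=1$ when the gain is bounded. It holds with $\mu=\min(\ell,1/\lambda)$ for scalar gates satisfying $\lambda/B\le1-a_i\le B\lambda$, where $\lambda\in[0,1]$ may depend on $\ell$. For causal linear attention ($\lambda=0$), moreover,*

$$
\operatorname{srank}(M)=\big(\pi^2/8+o(1)\big)\operatorname{srank}(F).
$$

RetNet with decay $\gamma$ is the case $\lambda=1-\gamma$. The stable rank in (3) is not monotone in the memory length. It rises from order $\ell/\log^2\ell$ to order $\ell/\log\ell$ at $\mu\asymp\log\ell$, and then falls like $\ell/\mu$.

For masks with no recurrent structure, we can still remove every factor of $\log\ell$ from the entropy bounds.

**Theorem 2 (General causal masks).** *Under Assumption 1, let $L$ be any lower triangular matrix with unit diagonal. Put $\kappa=\|L\|$ and $M_{ij}=L_{ij}x_i^\top Fy_j$. Then*

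$$
\operatorname{erank}_1(M)\gtrsim\frac{\ell}{\kappa},\qquad
\operatorname{erank}_2(M)\gtrsim\frac{\ell}{\kappa^2\log(2\kappa)},\qquad
\operatorname{srank}(M)\gtrsim\frac{\ell}{\kappa^2\log^2\ell}.
$$

*If $\kappa\lesssim1$ and the tokens are peaked, all three inequalities can be reversed.*

### 2.3 Gated Delta-Rule Attention

The delta rule erases the state along the current key, so its gates necessarily depend on the tokens. For regular tokens, its entropy ranks have the same orders as under scalar decay at a comparable rate.

**Theorem 3 (Delta-rule rank laws).** *Let Assumption 1 hold with $F=I$ and normalized keys $|y_i|^2=r$. Let*

$$
A_i=\alpha_i\big(I-\beta_iy_iy_i^\top/r\big),\qquad \alpha_i,\beta_i\in[0,1],\qquad \lambda/B\le1-\alpha_i+\beta_i\le B\lambda,
$$

*where $\lambda\in(0,1]$. Put $\mu=\min(\ell,1/\lambda)$. Then both effective-rank laws in (3) hold, as does the lower bound on the stable rank. The upper bound on the stable rank holds if the tokens are peaked or $\mu\ge C\log\ell$.*

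### 2.4 Spectral Comparison with the Mask

Theorems 1 and 3 rest on a comparison of $M$ with

$$
T=\mathcal L\,(I_\ell\otimes F)=(I_\ell\otimes F)\,\mathcal L .
$$

This matrix equals $L\otimes F$ for scalar gates and $\mathcal L$ for matrix gates. Write $n_X(s)=\#\{k:s_k(X)>s\}$.

**Theorem 4 (Gate-uniform spectral comparison).** *Under Assumption 1, there are constants $s_0,C$, with $Cs_0^{-1/16}\le1/2$, such that for all gates and all $s\ge s_0$,*

$$
n_T\big(s+Cs^{15/16}\big)-C\ell s^{-5}\le n_M(s)\le n_T\big(s-Cs^{15/16}\big)+C\ell s^{-5}.
$$

*Moreover, $\|M\|_p\asymp\|\mathcal L\|_p$ for $1\le p\le4$.*

## 3 Conclusion

For regular tokens, the large singular values of a gated mixer follow those of its transition products. This yields exact rank orders at each memory length, and it shows that causal linear attention has the smallest effective rank among all gate sequences, up to a constant.

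The results have three limitations. The constants depend on $r$, so we do not treat head dimensions proportional to $\ell$ or predict slopes for trained models at short contexts. The matrix-gate results require isotropic queries and keys. When the gates mix widely separated time scales, Theorem 1 bounds the entropy ranks but need not determine them.

## Proof Roadmap

**Mask properties.** Appendix A shows that a strongly amplified state varies slowly, whatever the gates are. It also proves the monotonicity behind the effective-rank law.

**Spectral comparison.** A slowly varying state sees only block averages of the tokens. Appendix B uses this to prove Theorem 4 and to estimate $\|M\|$.

**Rank laws.** Appendix C proves Theorems 1–3 and Corollary 1. Appendix D verifies the token assumption in the random models.

**Standard facts.** Singular values are padded with zeros.

- (F1) $|n_X(s)-n_Y(s)|\le\operatorname{rank}(X-Y)$.
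- (F2) If $\|Xv\|\le a\|Yv\|+a'\|v\|$ for all $v$, with $a,a'\ge0$, then $s_k(X)\le as_k(Y)+a'$. Both (F1) and (F2) follow from the min–max principle.
- (F3) If $X$ is triangular, $\phi$ is continuous and increasing on $[0,\infty)$, and $\phi(e^v)$ is convex in $v$, then $\sum_k\phi(s_k(X))\ge\sum_i\phi(|X_{ii}|)$ (Weyl, 1949).
- (F4) The Rényi entropy $(1-a)^{-1}\log\sum_kp_k^a$ is nonincreasing in $a$ and extends to the Shannon entropy at $a=1$.

By (F3) and (R3),

$$
\sum_ks_k(M)^p\gtrsim\ell\quad(\tfrac12\le p\le4),\qquad \sum_k\log\big(1+s_k(M)^2\big)\gtrsim\ell. \tag{4}
$$

In both gate families, $\|T\|=\kappa$, $n_T\le n_{\mathcal L}$, and $\|T\|_p^p\asymp\|\mathcal L\|_p^p\ge\ell$.

For $h=(h_1,\dots,h_\ell)\in(\mathbb R^r)^\ell$, define $(\mathcal Xh)_i=x_i^\top h_i$ and $(\mathcal Yh)_i=y_i^\top h_i$. Then $M=\mathcal XT\mathcal Y^\top$, $\|\mathcal X\|=\max_i|x_i|$ and $\|\mathcal Y\|=\max_i|y_i|$.

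## A Mask Properties

**Roadmap.** Lemmas 1–3 follow directly from the state recursion. Lemma 4 uses the associated covariance recursion, and Lemma 5 relates the three memory parameters.

Set $h_0=0$ and $A_1=I$. The relation $h=\mathcal Lu$ means $h_i=A_ih_{i-1}+u_i$. The relation $h=\mathcal L^\top u$ is the same recursion in reversed time with transposed gates. Lemmas 1 and 3 therefore apply to it as well.

**Lemma 1 (Dissipation).** *Let $h=\mathcal Lu$ and $D=\sum_i(|h_{i-1}|^2-|A_ih_{i-1}|^2)$. Then*

$$
D+\|u\|^2\le2\langle h,u\rangle,\qquad \sum_{i=2}^\ell|h_i-h_{i-1}|^2\le2(B+1)\|h\|\,\|u\|.
$$

*Proof.* Since $A_ih_{i-1}=h_i-u_i$, we have $D\le\|h\|^2-\|h-u\|^2$, which is the first claim. Next, $h_i-h_{i-1}=u_i-(I-A_i)h_{i-1}$. By (2), the second sum is at most $(\|u\|+\sqrt{BD})^2\le(B+1)(\|u\|^2+D)$. ∎

**Lemma 2 (Weak-type bound).** *For $s>0$, $n_{\mathcal L}(s)\le r\ell\min(1,2/s)$.*

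*Proof.* The bound $r\ell$ is trivial, so let $s\ge1$ and $b=\lfloor s\rfloor$. Replace $A_{b+1},A_{2b+1},\dots$ by zero. The matrix $\mathcal L^{-1}$ is block bidiagonal with subdiagonal blocks $-A_i$, so it changes by rank at most $r\ell/b$. The same holds for its inverse.

The modified mask has at most $b$ nonzero blocks in each block row and column, and these are contractions. Its norm is therefore at most $b\le s$. Now (F1) gives $n_{\mathcal L}(s)\le r\ell/b\le2r\ell/s$. ∎

**Lemma 3 (Weighted bounds).** *Let $a,a',\omega_i\ge0$ satisfy $\sum_{i\in J}\omega_i\le a|J|+a'$ for all intervals $J$. Put $\Omega=\operatorname{diag}(\sqrt{\omega_i}\,I_r)$. Then*

$$
\|\Omega\mathcal L\|^2,\ \|\mathcal L\Omega\|^2\le a\kappa^2+2a'\kappa,\qquad \|\Omega\mathcal L\Omega\|\le a\kappa+2a'.
$$

*Proof.* Let $h=\mathcal Lu$. For $z>0$, the set $\{i:|h_i|^2>z\}$ is a disjoint union of intervals, one for each $i$ with $|h_{i-1}|^2\le z<|h_i|^2$. Apply the hypothesis to these intervals and integrate over $z$:

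$$
\|\Omega h\|^2\le a\|h\|^2+a'\sum_i\big(|h_i|^2-|h_{i-1}|^2\big)_+\le a\|h\|^2+2a'\sum_i|h_i||u_i|.
$$

The last step uses $|h_{i-1}|\ge|h_i-u_i|$. This bounds $\|\Omega\mathcal L\|$, and time reversal bounds $\|\mathcal L\Omega\|$.

Now take $u=\Omega v$, so that $\sum_i|h_i||u_i|\le\|\Omega h\|\|v\|$. Then $\rho=\|\Omega\mathcal L\Omega\|$ satisfies $\rho^2\le a(a\kappa^2+2a'\kappa)+2a'\rho$. Equivalently, $(\rho-a')^2\le(a\kappa+a')^2$. ∎

Write $\Phi_X(t)=\sum_k\log(1+t^2s_k(X)^2)$.

**Lemma 4 (Monotone log-determinant).** *There is a nondecreasing function $G$ on $(0,1]$ such that*

$$
\Big|\frac{\Phi_T(t)}t-G(t)\Big|\lesssim\ell t,\qquad
\|F\|_1\ell-\frac{4r\Delta}{t}\le G(t)\le\|F\|_1\ell .
$$

*Proof.* First let $F=I$. Take independent $u\sim N(0,tI)$ and $\xi\sim N(0,t^{-1}I)$, and put $h=\mathcal Lu$ and $o=h+\xi$. Let $S_i$ and $P_i$ be the conditional covariances of $h_i$ given $(o_j)_{j<i}$ and $(o_j)_{j\le i}$, respectively. Gaussian conditioning gives

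$$
S_i=A_iP_{i-1}A_i^\top+tI,\qquad P_i=(S_i^{-1}+tI)^{-1},\qquad P_0=0.
$$

We have $t\operatorname{Cov}(o)=I+t^2\mathcal L\mathcal L^\top$, and the conditional covariance of $o_i$ given its past is $S_i+t^{-1}I$. Taking successive Schur complements,

$$
\Phi_{\mathcal L}(t)=\sum_i\log\det(I+tS_i).
$$

Define $q\in(1/2,1)$ by $t=q^{-1}-q$, and write $S_i=qX_i+tI$. The recursion becomes

$$
X_1=0,\qquad X_{i+1}=A_{i+1}\varphi_t(X_i)A_{i+1}^\top,\qquad
\varphi_t(x)=q^{-1}\big((qx+t)^{-1}+t\big)^{-1}.
$$

Since inversion reverses the positive definite order, $\varphi_t$ preserves the order on positive semidefinite matrices. Put $\sigma=q^{-2}>1$, which increases with $t$. Direct calculation gives $\varphi_t(1)=1$ and

$$
\frac1{1-\varphi_t(x)}=\frac{\sigma^2}{1-x}-\sigma+1\qquad(0\le x<1).
$$

The right side increases with $\sigma$ and is at least $\sigma/(1-x)$. Hence, for $x\in[0,1]$, the value $\varphi_t(x)$ is nondecreasing in $t$, and

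$$
0\le1-\varphi_t(x)\le q^2(1-x). \tag{5}
$$

By induction, $0\preceq X_i\preceq I$ and $X_i$ is nondecreasing in $t$. Thus $G(t)=\sum_i\operatorname{tr}X_i$ is nondecreasing and at most $r\ell$. Since $1-q\le t$, we have $\log\det(I+tS_i)=t\operatorname{tr}X_i+O(t^2)$. This proves the approximation.

By (5) and $\|I-AA^\top\|\le2\|I-A\|$ for contractions $A$,

$$
\operatorname{tr}(I-X_{i+1})\le2r\|I-A_{i+1}\|+q^2\operatorname{tr}(I-X_i).
$$

Summing gives $(1-q^2)(r\ell-G(t))\le2r\Delta$. The lower bound follows because $1-q^2=tq\ge t/2$.

For scalar gates and general $F$, apply the case $r=1$ to $L$, obtaining a function $G_L$. Let $\sigma_j\in(0,1]$ be the nonzero singular values of $F$. Then $\Phi_T(t)=\sum_j\Phi_L(\sigma_jt)$, so $G(t)=\sum_j\sigma_jG_L(\sigma_jt)$ has the required properties. ∎

**Lemma 5 (Memory parameters).** $\ell/\Delta\lesssim\tau\le4\kappa$.

*Proof.* Lemma 2 gives $\|\mathcal L\|_2^2=\int_0^\kappa2s\,n_{\mathcal L}(s)\,ds\le4r\ell\kappa$.

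For the other inequality, put $t=8r\Delta/\ell$. If $t$ exceeds a small constant, then $\ell/\Delta\lesssim1\le\tau$. Otherwise Lemma 4 gives $tr\ell\tau\ge\Phi_T(t)/t\ge\ell/2-C\ell t\ge\ell/4$. ∎

## B Spectral Comparison Details

**Roadmap.** We repair the bad blocks by a low-rank change and compare the repaired matrix with $T$. We then choose the block length according to the spectral level.

For $r\le b\le\ell$, define $M^{(b)}$ as follows. On each bad block $J$, replace both token sequences by $\sqrt{|J|}e_1,\dots,\sqrt{|J|}e_r,0,\dots,0$. Keep the gates unchanged. All blocks are now good, so every token has squared norm at most $4b$. Only rows and columns in $\mathcal E_b$ change, whence

$$
\operatorname{rank}(M-M^{(b)})\le2|\mathcal E_b|. \tag{6}
$$

**Lemma 6 (Comparison after repair).** *For every $k$,*

$$
|s_k(M^{(b)})-s_k(T)|\lesssim b^{-1/4}\big(s_k(T)+b^4\big).
$$

*Proof.* Put $\delta=b^{-1/4}$, and let $\mathcal X,\mathcal Y$ refer to the repaired tokens. Let $\Pi$ replace each $h_i$ by the mean of $h$ over its block. Since every block is good,

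$$
\big|\|\mathcal X\Pi h\|-\|\Pi h\|\big|\le\delta\|h\|.
$$

On a block $J$, Cauchy–Schwarz bounds $|h_i-(\Pi h)_i|^2$ by $|J|$ times the sum of the squared increments within $J$. For $h=\mathcal Lu$, Lemma 1 therefore gives $\|h-\Pi h\|\lesssim b\sqrt{\|h\|\|u\|}$. As $\|\mathcal X\|\le2\sqrt b$,

$$
\big|\|\mathcal Xh\|-\|h\|\big|\le\delta\|h\|+Cb^{3/2}\sqrt{\|h\|\|u\|}\le2\delta\|h\|+Cb^3\delta^{-1}\|u\|. \tag{7}
$$

The same estimate holds for $\mathcal Y$ and $h=\mathcal L^\top u$.

Let $Z=T\mathcal Y^\top$. Apply (7) with $u=(I_\ell\otimes F)\mathcal Y^\top v$, for which $h=Zv$ and $\|u\|\le2\sqrt b\|v\|$. Since $b^{7/2}\delta^{-1}=\delta b^4$, (F2) gives

$$
|s_k(M^{(b)})-s_k(Z)|\le2\delta s_k(Z)+C\delta b^4.
$$

Next, $Z^\top=\mathcal YT^\top=\mathcal Y\mathcal L^\top(I_\ell\otimes F^\top)$. The transposed version of (7), with $u=(I_\ell\otimes F^\top)v$, gives

$$
|s_k(Z)-s_k(T)|\le2\delta s_k(T)+C\delta b^4.
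$$

Combining the two estimates proves the lemma. ∎

**Lemma 7 (Operator norm).** $\kappa/4-C\log\ell\le\|M\|\le B(\kappa+2\log\ell)$.

*Proof.* Take $\omega_i=w_i$. Then $\|M\|\le\|\Omega\mathcal L\Omega\|$, so (R2) and Lemma 3 give the upper bound.

For the lower bound, let $b\ge r$ be a large constant. We may assume $\ell\ge b$, since otherwise $\kappa\le b$ and the claim is trivial. Let $P$ be the coordinate projection onto the complement of $\mathcal E_b$. Then $PMP=PM^{(b)}P$, so

$$
\|M\|\ge\|M^{(b)}\|-\|(I-P)M^{(b)}\|-\|M^{(b)}(I-P)\|.
$$

Apply Lemma 3 with $\omega=\mathbf 1_{\mathcal E_b}$. By (R1), each subtracted term is at most

$$
4b\big(Bb^{-20}\kappa^2+2Bb\kappa\log\ell\big)^{1/2}.
$$

For $b$ large enough, this and Lemma 6 give $\|M\|\ge\kappa/2-C\sqrt{\kappa\log\ell}-C\ge\kappa/4-C'\log\ell$. ∎

*Proof of Theorem 4.* Put $b=\lfloor s^{1/4}\rfloor$, which is at least $r$ when $s_0$ is large. If $b>\ell$, then $\|M\|,\|T\|\le3B\ell\le3Bs^{1/4}\le s/2$, and all the counts vanish.

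Otherwise Lemma 6 gives

$$
|s_k(M^{(b)})-s_k(T)|\le\varepsilon\,(s_k(T)+s),\qquad \varepsilon=C's^{-1/16}\le\tfrac18.
$$

Hence $n_T((1+4\varepsilon)s)\le n_{M^{(b)}}(s)\le n_T((1-2\varepsilon)s)$. By (6), (F1) and (R1), the counts $n_M(s)$ and $n_{M^{(b)}}(s)$ differ by $O(\ell s^{-5})$. This proves the first assertion.

It follows that, for $s\ge s_0$,

$$
|n_M(s)-n_T(s)|\le\#\{k:|s_k(T)-s|\le Cs^{15/16}\}+C\ell s^{-5}.
$$

A given $k$ is counted only when $s\asymp s_k(T)$, and only on a set of length $O(s_k(T)^{15/16})$. For $s<s_0$, both counts are at most $r\ell$. Therefore

$$
\int_0^\infty s^{p-1}|n_M(s)-n_T(s)|\,ds\lesssim\ell+\sum_ks_k(T)^{p-1/16}\qquad(1\le p\le4). \tag{8}
$$

Recall that $\|X\|_p^p=p\int_0^\infty s^{p-1}n_X(s)\,ds$. Using $x^{p-1/16}\le\epsilon x^p+C_\epsilon$ with a small $\epsilon$, we obtain

$$
\big|\|M\|_p^p-\|T\|_p^p\big|\le\tfrac12\|T\|_p^p+C\ell.
$$

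Both $\|M\|_p^p$ and $\|T\|_p^p$ are $\gtrsim\ell$, so they are comparable. ∎

## C Rank Law Details

**Roadmap.** Schatten norms suffice for $\operatorname{srank}$ and $\operatorname{erank}_2$. For $\operatorname{erank}_1$, we distribute the nuclear mass over logarithmic scales. Lemma 4 shows that the resulting density is nearly nonincreasing, so its mean is at most about $\frac12\log\tau$.

### C.1 Proof of Theorem 1

*Part (i).* Theorem 4 gives $\|M\|_2^2\asymp\ell\tau$, and Lemma 7 gives $\|M\|\lesssim\kappa+\log\ell$. If $\kappa\ge C\log\ell$ with $C$ large, Lemma 7 also gives the reverse bound. If the tokens are peaked, then $\|M\|\ge\max_i|M_{ii}|\gtrsim\log\ell$. Together with Lemma 7, this again yields $\|M\|\gtrsim\kappa+\log\ell$.

*Part (ii).* By (F4) with orders $2$ and $3/4$,

$$
\frac{\|M\|_2^4}{\|M\|_4^4}\le\operatorname{erank}_2(M)\le\frac{\|M\|_{3/2}^6}{\|M\|_2^6}.
$$

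By Theorem 4, we may replace $M$ by $\mathcal L$ in both ratios at the cost of constants. The lower bounds then follow from $\|\mathcal L\|_4^4\le\kappa^2\|\mathcal L\|_2^2$. For the upper bound, split the singular values at $\tau$ and use Lemma 2:

$$
\|\mathcal L\|_{3/2}^{3/2}\le\int_0^\tau\tfrac32s^{1/2}n_{\mathcal L}(s)\,ds+\tau^{-1/2}\|\mathcal L\|_2^2\lesssim\ell\sqrt\tau.
$$

Hence $\operatorname{erank}_2(M)\lesssim\ell^4\tau^2/(\ell\tau)^3=\ell/\tau$.

*Part (iii): an entropy identity.* The function $\psi(v)=\pi^{-1}e^v\log(1+e^{-2v})$ is a probability density on $\mathbb R$, because $\int_0^\infty t^{-2}\log(1+t^2)\,dt=\pi$. It has a finite mean $m_0$. Define

$$
f_X(v)=\sum_{k:\,s_k(X)>0}s_k(X)\,\psi\big(v-\log s_k(X)\big)=\pi^{-1}e^v\Phi_X(e^{-v}).
$$

Write $f=f_M$ and $N=\|M\|_1$. Then $\int f=N$ and $\int vf(v)\,dv=\sum_ks_k\log s_k+m_0N$. So for every real $W$,

$$
\log\operatorname{erank}_1(M)=\log N-\frac W2+m_0-\frac1N\int_{\mathbb R}\Big(v-\frac W2\Big)f(v)\,dv. \tag{9}
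$$

*Estimates for the density.* With $t=e^{-v}$, we have

$$
\pi f_X(v)=\int_0^\infty\frac{2ts}{1+t^2s^2}\,n_X(s)\,ds .
$$

The kernel is at most $2(ts)^{1/32}$. Lemma 2 gives $\sum_ks_k(T)^{31/32}\lesssim\ell$. So (8) with $p=33/32$ yields $|f_M(v)-f_T(v)|\lesssim\ell e^{-v/32}$.

Put $g(v)=G(e^{-v})/\pi$, with $G$ from Lemma 4. Then $g$ is nonincreasing on $[0,\infty)$, and

$$
|f(v)-g(v)|\lesssim\ell e^{-v/32}\qquad(v\ge0). \tag{10}
$$

We also have

$$
f(v)\le e^{-v}\|M\|_2^2\lesssim\ell\tau e^{-v},\qquad \int_{-1}^0f(v)\,dv\ge c_0\ell \tag{11}
$$

for a constant $c_0>0$. The second bound follows from (4), since $f\ge\Phi_M(1)/(\pi e)$ on $[-1,0]$.

*Lower bound.* Take $W=\log\tau+2v_0$, where $v_0\ge1$ is a constant to be chosen. Split the integral in (9) into four ranges.

- On $(-\infty,0)$, it is at most $-c_0\ell W/2$, by (11).
- On $[0,v_0]$, it is nonpositive, because $v_0\le W/2$.
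- The interval $[v_0,W-v_0]$ is symmetric about $W/2$ and $g$ is nonincreasing, so $(v-W/2)g(v)$ has nonpositive integral there. By (10), this range contributes at most $C\ell We^{-v_0/32}$.
- On $(W-v_0,\infty)$, it is at most $C\ell We^{-v_0}$, by (11).

The constants $C$ do not depend on $v_0$. Choose $v_0$ so that the total is at most $-c_0\ell W/4$. Then (9) and the inequality $z\ge\log z$ give

$$
\log\operatorname{erank}_1(M)\ge\log N+\frac{c_0\ell W}{4N}-\frac W2+m_0\ge\log\frac{c_0\ell W}4-\frac W2+m_0.
$$

This is the first lower bound in (iii). The second follows from $1\le\tau\le\ell$.

*Upper bound.* Assume $\tau\Delta\lesssim\ell$. Take $W=\log(2\tau)$ and $g_*=\|F\|_1\ell/\pi\asymp\ell$. Put $E=f-g_*\mathbf 1_{[0,W]}$. We claim that

$$
|E(v)|\lesssim\ell\cdot
\begin{cases}
(1+|v|)e^{v},&v<0,\\
e^{-v/32}+e^{v-W},&0\le v\le W,\\
e^{W-v},&v>W.
\end{cases}
$$

The middle case follows from (10) and Lemma 4, since $\Delta e^v\lesssim\ell e^{v-W}$. The last case follows from (11). For $v<0$, we have $\Phi_M(e^{-v})\le\Phi_M(1)+2\ell|v|$, and $\Phi_M(1)=\pi f(0)\lesssim\ell$ by the middle case.

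It follows that $N=g_*W+O(\ell)$. Since $N\gtrsim\ell$ by (4), we get $N\asymp\ell W$. By symmetry, $g_*\mathbf 1_{[0,W]}$ contributes nothing to the integral in (9), while $E$ contributes $O(\ell W)=O(N)$. Therefore

$$
\log\operatorname{erank}_1(M)=\log(\ell W)-W/2+O(1).
$$

∎

### C.2 Proof of Corollary 1

Lemma 5 gives $\mu\lesssim\ell/\Delta\lesssim\tau\lesssim\kappa\lesssim\mu$. Hence $\tau\asymp\kappa\asymp\mu$ and $\tau\Delta\lesssim\ell$, and Theorem 1 gives (3).

For bounded gain, use $\Delta\le2\ell$. For the stated scalar gates, Schur's test gives $\kappa\le\min(\ell,B/\lambda)$, while $\Delta\le1+B\lambda\ell\lesssim\ell/\mu$.

For causal linear attention, $\|T\|_2^2=\|F\|_2^2\,\ell(\ell+1)/2$ and

$$
\kappa=\Big(2\sin\frac{\pi}{4\ell+2}\Big)^{-1}\sim\frac{2\ell}\pi
$$

(Anonymous, 2026, Lemma 9). Apply Theorem 4 at $s=(1\pm\epsilon)\kappa$ for fixed $\epsilon\in(0,1)$. The additive error is less than one for large $\ell$, so $\|M\|\sim\kappa$. By (8) and Lemma 2, $\|M\|_2^2=\|T\|_2^2+O(\ell^{31/16})$. Dividing gives the constant $\pi^2/8$. ∎

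### C.3 Proof of Theorem 2

Here $M=\mathcal X(L\otimes F)\mathcal Y^\top$, $\kappa\ge1$, and (4) still holds. By (R2), $\|M\|\le\kappa\max_iw_i\lesssim\kappa\log\ell$. Together with (4), this gives the stable-rank bound, as in Anonymous (2026).

Deleting the rows and columns with $w_i>s/\kappa$ leaves a matrix of norm at most $s$. So (F1) and (R2) give

$$
n_M(s)\le2B\ell\,e^{-s/(B\kappa)}. \tag{12}
$$

Let $\Lambda=C_1\kappa\log(2\kappa)$, with a large constant $C_1\ge6B$. Integrating (12),

$$
\sum_{s_k>\Lambda}s_k^3\lesssim\ell\kappa^3e^{-\Lambda/(2B\kappa)}\le\ell.
$$

Fix $p\in\{1,2\}$. Put $S=\sum_ks_k^p\gtrsim\ell$ and $S'=\sum_{s_k\le\sqrt\Lambda}s_k^p$. Since $s^p\log(s/\Lambda)\le s^3$ for $s>\Lambda$,

$$
\log\operatorname{erank}_p(M)=\log\frac S{\Lambda^p}+\frac pS\sum_ks_k^p\log\frac\Lambda{s_k}
\ge\log\frac S{\Lambda^p}+\frac{S'\log\Lambda}{2S}-C. \tag{13}
$$

We claim that $\operatorname{erank}_p(M)\gtrsim\ell\Lambda^{-p}\log\Lambda$, which implies both entropy bounds. If $S\ge\ell\log\Lambda$, the claim is immediate from (13).

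Otherwise, $\sum_{s_k>\sqrt\Lambda}s_k^{1/2}\le\ell\Lambda^{-1/4}\log\Lambda$. For $C_1$ large, (4) then gives $\sum_{s_k\le\sqrt\Lambda}s_k^{1/2}\gtrsim\ell$, and Hölder's inequality gives $S'\gtrsim\ell$. Applying $z\ge\log z$ to $z=S'\log\Lambda/(2S)$ in (13) proves the claim.

Finally, let $\kappa\lesssim1$. Both entropy ranks are at most $\ell$, and (12) gives $\|M\|_2^2\lesssim\ell$. For peaked tokens, $\|M\|\gtrsim\log\ell$. These facts give the reverse inequalities. ∎

### C.4 Proof of Theorem 3

We first bound the memory, using the auxiliary mixer $M'=\mathcal Y\mathcal L\mathcal Y^\top$. Its tokens $(y_i,y_i)$ also satisfy Assumption 1.

The gate $A_i$ is a positive semidefinite contraction, with eigenvalue $\rho_i=\alpha_i(1-\beta_i)$ in the direction $y_i$. We have $1-\rho_i^2\ge\max(1-\alpha_i,\beta_i)\ge\lambda/(2B)$. So for $h=\mathcal Lu$, the quantity $D$ of Lemma 1 satisfies

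$$
D\ge\frac{\lambda}{2Br}\sum_i(y_i^\top h_{i-1})^2.
$$

Also $|y_i^\top h_i|\le|y_i^\top h_{i-1}|+\sqrt r\,|u_i|$. By Lemma 1,

$$
\lambda\|\mathcal Yh\|^2\lesssim D+\|u\|^2\le2\langle h,u\rangle.
$$

For $u=\mathcal Y^\top v$, we have $\mathcal Yh=M'v$ and $\langle h,u\rangle=\langle M'v,v\rangle$. Hence $\|M'\|\lesssim1/\lambda$.

Apply Theorem 4 to $M'$, and recall that $\kappa\le\ell$. This gives $n_{\mathcal L}(s)\lesssim\ell s^{-5}$ for $s\ge C\mu$. Using Lemma 2 for smaller $s$,

$$
\|\mathcal L\|_2^2\lesssim\ell\mu,\qquad \|\mathcal L\|_4^4\lesssim\ell\mu^3.
$$

Moreover, $\|I-A_i\|=1-\rho_i\le B\lambda$, so $\Delta\lesssim\ell/\mu$. By Lemma 5, $\tau\asymp\mu$ and $\kappa\gtrsim\mu$. In particular, $\tau\Delta\lesssim\ell$. Lemma 7 applied to $M'$, together with $\kappa\le\ell$, gives $\kappa\lesssim\mu+\log\ell$. Substituting these estimates into Theorem 1 proves the theorem. ∎

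## D Random Token Models

**Roadmap.** We prove Proposition 1(a) by concentration. Part (b) then follows from the Gaussian representation of a Haar frame. Constants here may depend on the token law.

*Proof of Proposition 1(a).* We verify (R1) with the stricter tolerance $b^{-1/4}/2$, which part (b) will need.

For $n$ independent centered variables with bounded sub-exponential norms, Bernstein's inequality bounds the probability that their sum exceeds $s$ in absolute value by $2\exp(-c\min(s^2/n,s))$ (Vershynin, 2018, Theorem 2.8.1). Apply it to each entry of $x_ix_i^\top-I$ and $y_iy_i^\top-I$, within each residue class modulo $m+1$. A block is then bad with probability at most $p_b=Ce^{-c\sqrt b}$. Hence

$$
\mathbb E\sum_{b\le\ell}b^{20}|\mathcal E_b|/\ell\le\sum_{b\ge1}b^{20}p_b<\infty.
$$

Markov's inequality gives the first half of (R1). Applied to $\sum_ie^{cw_i}$, it also gives the second half of (R2).

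For any $m$-dependent variables $\xi_j$, Hölder's inequality over the residue classes gives

$$
\mathbb E\exp\Big(\frac1{m+1}\sum_j\xi_j\Big)\le\prod_j(\mathbb Ee^{\xi_j})^{1/(m+1)}.
$$

So, except with probability $\ell^{-4}$,

$$
\sum_j\xi_j\le\sum_j\log\mathbb Ee^{\xi_j}+4(m+1)\log\ell. \tag{14}
$$

Apply (14) to $\xi_i=cw_i$ for $i\in J$. Apply it also to the indicators that the blocks meeting $J$ are bad. These indicators are $m$-dependent, there are at most $|J|/b+2$ of them, and each has $\log\mathbb Ee^{\xi}\le2p_b$. Each block has fewer than $2b$ tokens. A union bound over the at most $\ell^3$ pairs $(b,J)$ gives the remaining halves of (R1) and (R2). Condition (R3) follows from the law of large numbers. ∎

*Proof of Proposition 1(b).* The rows $z_i=\sqrt\ell\,U^\top e_i$ have the same joint law as $Rg_i$, where the $g_i$ are independent $N(0,I_r)$ vectors and

$$
R=\Big(\frac1\ell\sum_ig_ig_i^\top\Big)^{-1/2}=I+O_{\mathbb P}(\ell^{-1/2}).
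$$

Since $b^{-1/4}\ge\ell^{-1/4}$, with probability tending to one every block that meets the stricter tolerance for $(g_i)$ is good for $(z_i)$, and $|z_i|^2\le2|g_i|^2$ for all $i$. Thus (R1) and (R2) follow from part (a).

Let $H=V_Q^\top V_K$. The first diagonal entries of $\Sigma_Q$ and $\Sigma_K$ are the largest, so $|F_{11}|\ge|H_{11}|/\|H\|_2$. We have $d\,\mathbb E\|H\|_2^2\le r^2$. The variable $\sqrt d\,H_{11}$ has no atom at zero and converges in law to $N(0,1)$ as $d\to\infty$. Hence there is $\epsilon=\epsilon(\eta,r)\in(0,1)$ such that $|F_{11}|\ge\epsilon$ with probability at least $1-\eta/2$, uniformly in $d$. On this event,

$$
|z-e_1|\le\epsilon/6\quad\Longrightarrow\quad|z^\top Fz|\ge\epsilon/2. \tag{15}
$$

With probability tending to one, a fixed positive fraction of the $g_i$ lie within $\epsilon/12$ of $e_1$. The corresponding $z_i$ lie within $\epsilon/6$ of $e_1$, so (15) gives (R3).

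Finally, each $g_i$ satisfies $g_{i1}^2\ge\log\ell$ and $|g_i-g_{i1}e_1|\le1$ with probability at least $c/\sqrt{\ell\log\ell}$. Such an index therefore exists with probability tending to one. For this index, $z_i/g_{i1}=e_1+o_{\mathbb P}(1)$. So (15) gives $|z_i^\top Fz_i|\ge(\epsilon/2)\log\ell$, and the tokens are peaked. ∎
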